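\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\textbf{A Short Proof of the Covariance Theorem for Gaussian Random Functional Dynamic Spatio-Temporal Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Environmental monitoring networks record a time series at each site, and the dynamics behind these records are rarely known. For such data Guha and Bhattacharya proposed a state space model whose observational and evolutionary functions are Gaussian processes. Their covariance theorem says that the observations have finite variance, and that the covariance is nearly geometric in the time lag when the model is close to a stable linear one. The original arguments use Gaussian process regression, the spectral decomposition of a random matrix, the Borell--TIS inequality and Dudley's entropy bound. In this article we obtain both statements from one inequality, whose proof uses only Tonelli's theorem and the fourth moment of a normal variable. The error bound is explicit and uniform in space and time, and it corrects the limiting formula originally stated. We also treat the joint distributions, nonstationarity and identifiability of the model.
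\end{abstract}

\section{Introduction}

Measurements of temperature, rainfall and air pollution usually come from fixed stations at regular times. A common way to model them is through a latent spatial field that evolves in time; see \cite{Review} for a survey. In the Gaussian random functional dynamic spatio-temporal model (GRFDSTM) of Guha and Bhattacharya \cite{GB}, the evolutionary function is drawn once from a Gaussian process and then applied at every step. After the first step the state depends on the function that is about to be evaluated at it. Even the existence of second moments therefore needs an argument.

The paper \cite{GB} contains several theorems and labels none of them as the main one. We take its main result to be the description of the covariance in its Theorems 3.4(a) and 3.5, where its technical machinery is concentrated, and we call this the \emph{covariance theorem}. Our purpose is to prove it in an elementary way and with no added hypothesis (Theorem \ref{thm:main}). Since a reader may attach more weight to another theorem of \cite{GB}, we treat the others as well.

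Two statements of \cite{GB} cannot be proved as printed. The limiting formula in its Theorem 3.5 is miscalculated, and we prove that theorem with the correct limit. The nonstationarity and nonseparability asserted in its Theorem 3.4(b), on heuristic grounds, fail in degenerate cases. We prove them for nondegenerate models with smooth kernels, which include all the GRFDSTMs fitted in \cite{GB}, and leave them open for rough kernels.

Section 2 recalls earlier arguments. Section 3 describes the model and states its properties, and Section 4 concerns identifiability. The Appendix contains the proofs. That of the covariance theorem can be read on its own.

\section{Existing Approaches for Gaussian Process State Space Models}

Gaussian process priors on unknown dynamics were used by Wang, Fleet and Hertzmann \cite{WFH}, and with time-varying functions by Ghosh et al.\ \cite{Ghosh}. Consider one site, and write the evolution as
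\[
X_t=\beta_{0g}+\beta_{1g}X_{t-1}+\sigma_gG(X_{t-1})+\eta_t ,
\]
where $G$ is a centered Gaussian process of unit variance. The dependence between $G$ and the state has been handled in two ways.

The first is to integrate $G$ out. Frigola et al.\ \cite{Frigola} obtained the joint density of the states from the one-step Gaussian regression formulas, in which
\[
E(X_t\mid X_0,\dots,X_{t-1})=\beta_{0g}+\beta_{1g}X_{t-1}+\mathbf k'(\mathbf K+\sigma_\eta^2\mathbf I)^{-1}\mathbf z .
\]
Here $\mathbf k$ and $\mathbf K$ hold kernel values at past states, and $\mathbf z$ holds past residuals. The proof of finite variance in \cite{GB} starts from these formulas. It diagonalizes the random matrix $\mathbf K$, shows that the regression weights are bounded, and uses a lemma on randomly weighted sums inside an induction. Its bounds deteriorate as $t$ grows. Beckers and Hirche \cite{BH} also use the regression formulas to study boundedness of trajectories, but for bounded mean functions, which excludes the linear mean above.

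The second way is to discard the state through
\[
E\,G(X_t)^2\le E\sup_{x\in\mathbb R}G(x)^2 .
\]
The covariance approximation in \cite{GB} rests on this step, followed by the Borell--TIS inequality and Dudley's bound. However, the supremum is almost surely infinite when the kernel is stationary and vanishes at infinity, as the squared exponential and Mat\'ern kernels do. That argument thus has a gap, and we know of no later proof.

We condition on $G$ instead. The noise then gives $X_t$ a bounded density, so an integral over $x$ can replace the supremum. To make the integral converge we subtract a threshold and keep the positive part. This device is a continuous version of the bound $\max_iU_i\le a+\sum_i(U_i-a)_+$ used by Lai and Robbins \cite{LR}. The general idea of controlling a process at a dependent index through its marginal laws also appears in adaptive data analysis \cite{RZ,JHW}. The rest of our proof is the standard comparison of two recursions driven by the same noise.

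\section{The Model and Its Properties}

For $\s\in\mathbb R^d$ and $t=1,2,\dots$, the GRFDSTM is given by
\begin{align}
Y(\s,t)&=f(X(\s,t))+\epsilon(\s,t), & f(x)&=\beta_{0f}+\beta_{1f}x+\sigma_fF(x),\label{eq:obs}\\
X(\s,t)&=g(X(\s,t-1))+\eta(\s,t), & g(x)&=\beta_{0g}+\beta_{1g}x+\sigma_gG(x).\label{eq:evol}
\end{align}
Here $F$ and $G$ are centered stationary Gaussian processes on $\mathbb R$ with unit variance, and $\sigma_f,\sigma_g\ge0$. We write $c_f,c_g$ for the covariance kernels of $f,g$. The fields $\epsilon(\cdot,t)$ and $\eta(\cdot,t)$ are centered Gaussian, and $X(\cdot,0)$ is Gaussian with mean $\mu_0(\cdot)$. These fields have isotropic kernels $c_\epsilon,c_\eta,c_0$ and variances $\sigma_\epsilon^2,\sigma_\eta^2,\sigma_0^2$.

We call $F$, $G$, $X(\cdot,0)$ and the noise fields at the various times the \emph{inputs}. They are mutually independent and have continuous paths. We take $\sigma_\eta>0$, as the finite variance proof in \cite{GB} implicitly does. A remark in the Appendix extends the covariance theorem to $\sigma_\eta=0$.

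\subsection{Measurability and Sample Paths}

For any random variable $U$, continuity gives $g(U)=\lim_kg(\lfloor kU\rfloor/k)$. Each term is measurable because $\lfloor kU\rfloor$ takes countably many values. The same holds for $f$, so by induction \eqref{eq:obs} and \eqref{eq:evol} define random variables. This approximation also shows that $f$ and $g$ are jointly measurable in the argument and the sample point, which justifies our uses of Tonelli's theorem.

The surface $Y(\cdot,t)$ is built from the inputs by finitely many sums and compositions. Hence it is continuous, and it is $k$ times differentiable whenever the paths of the inputs are. These observations give Proposition 3.1 and Theorem 3.6 of \cite{GB}, where the smoothness assumption must be understood to cover $\mu_0$.

\subsection{Joint Distributions}

Fix sites $\s_1,\dots,\s_n$ and a horizon $T\ge1$. Let $\mathbf X_t$, $\mathbf Y_t$ and $\boldsymbol\mu_0$ be the vectors of values at these sites, and let $\Sig_0,\Sig_\eta,\Sig_\epsilon$ be the matrices induced there by $c_0,c_\eta,c_\epsilon$. A subscript $a{:}b$ stacks the times from $a$ to $b$. For a vector $\mathbf z$, put $\mathbf K_g(\mathbf z)=(c_g(z_i,z_j))_{i,j}$ and define $\mathbf K_f$ likewise. Let $\phi(\cdot\,;\mathbf m,\Sig)$ be the $N(\mathbf m,\Sig)$ density.

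\begin{theorem}\label{thm:joint}
Suppose that $\Sig_0$ and $\Sig_\eta$ are nonsingular.

\noindent(a) The states $\mathbf X_{0:T}$ have density
\[
p(\x_{0:T})=\phi(\x_0;\boldsymbol\mu_0,\Sig_0)\,
\phi\big(\x_{1:T};\ \beta_{0g}\mathbf 1+\beta_{1g}\x_{0:T-1},\ \mathbf I_T\otimes\Sig_\eta+\mathbf K_g(\x_{0:T-1})\big).
\]
This law is non-Gaussian if and only if $nT\ge2$ and $c_g$ is not constant.

\noindent(b) If $\Sig_\epsilon$ is nonsingular, the observations $\mathbf Y_{1:T}$ have density
\[
\int\phi\big(\mathbf y;\ \beta_{0f}\mathbf 1+\beta_{1f}\x_{1:T},\ \mathbf I_T\otimes\Sig_\epsilon+\mathbf K_f(\x_{1:T})\big)\,p(\x_{0:T})\,d\x_{0:T}.
\]
They are jointly Gaussian when $\sigma_f=\sigma_g=0$.
\end{theorem}

These are Theorems 3.2 and 3.3 of \cite{GB}; see also \cite{Frigola}. Our derivation of the densities condenses the one in \cite{GB} and is not new. We add the exact condition for non-Gaussianity, with a proof.

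\subsection{The Covariance Theorem}

Let $X^\circ,Y^\circ$ solve \eqref{eq:obs} and \eqref{eq:evol} with the same inputs but with $\sigma_f=\sigma_g=0$. Then $X^\circ(\s,t)$ equals a constant plus $\beta_{1g}^tX(\s,0)+\sum_{k=1}^t\beta_{1g}^{t-k}\eta(\s,k)$. So for $|\beta_{1g}|<1$ and $t\ge t^*\ge1$, the covariance function of $Y^\circ$ is
\begin{equation}\label{eq:lin}
c_y^\circ((\s,t),(\s^*,t^*))=\beta_{1f}^2\,\beta_{1g}^{t-t^*}
\Big[\beta_{1g}^{2t^*}c_0(\s,\s^*)+\frac{1-\beta_{1g}^{2t^*}}{1-\beta_{1g}^2}\,c_\eta(\s,\s^*)\Big]
+c_\epsilon(\s,\s^*)\,\mathbf 1_{\{t=t^*\}}.
\end{equation}
At positive lags this is geometric in $t-t^*$. Our main result compares it with the covariance function $c_y$ of $Y$.

\begin{theorem}[Covariance theorem]\label{thm:main}
(a) For all values of the parameters, every $Y(\s,t)$ has finite variance.

\noindent(b) Suppose that $|\beta_{1g}|<1$ and $\sigma_g\le(1-|\beta_{1g}|)/2$. Put
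\[
\kappa=1+\frac2{\sigma_\eta},\quad
v^2=\sigma_0^2+\frac{\sigma_\eta^2}{1-\beta_{1g}^2},\quad
w^2=\beta_{1f}^2v^2+\sigma_\epsilon^2,\quad
r=\sigma_f+\frac{2|\beta_{1f}|(v+\kappa)}{1-|\beta_{1g}|}\,\sigma_g ,
\]
with $v,w\ge0$. Then for all $\s,\s^*$ and all $t,t^*\ge1$,
\[
\big|c_y((\s,t),(\s^*,t^*))-c_y^\circ((\s,t),(\s^*,t^*))\big|\le2wr+r^2 .
\]
In particular, for every $\varepsilon>0$ there is $\delta>0$ such that $|c_y-c_y^\circ|\le\varepsilon$ at all sites and times whenever $\sigma_f^2,\sigma_g^2<\delta$.
\end{theorem}

The bound involves neither $\mu_0$ nor the shape of any kernel.

\subsubsection{The Form of the Limit}

In place of \eqref{eq:lin}, Theorem 3.5 of \cite{GB} displays
\begin{equation}\label{eq:printed}
\beta_{1g}^{|t-t^*|}\Big[c_0(\s,\s^*)+\frac{1-\beta_{1g}^{2(t^*+1)}}{1-\beta_{1g}^2}\,c_\eta(\s,\s^*)\Big].
\end{equation}
This cannot be the limit. Take $\s=\s^*$, $t=2$, $t^*=1$, $\beta_{1g}=1/2$ and $\sigma_0=\sigma_\eta=1$, so that \eqref{eq:printed} equals $9/8$. If $\beta_{1f}=0$, then \eqref{eq:obs} directly gives $|c_y|\le\sigma_f^2$, which tends to $0$. If $\beta_{1f}=1$, the limit is $5/8$. The intended expression is evidently \eqref{eq:lin}, which agrees with the linear covariance computed in the proof of Theorem 3.3(b) of \cite{GB}.

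\subsection{Nonstationarity and Nonseparability}

Call $c_y$ \emph{stationary} if it depends only on $(\s-\s^*,t-t^*)$, and \emph{separable} if it is a function of $(\s,\s^*)$ times a function of $(t,t^*)$. Theorem 3.4(b) of \cite{GB} asserts that it is neither. Some hypothesis is needed, since \eqref{eq:lin} shows that $c_y$ has both properties when $\sigma_f=\sigma_g=\beta_{1g}=0$.

\begin{theorem}\label{thm:nonstat}
Suppose that the inputs have continuously differentiable paths and that neither $c_g$ nor $c_\eta$ is constant. Suppose also that $\beta_{1f}\ne0$ or $c_f$ is not constant. Then $c_y$ is neither stationary nor separable.
\end{theorem}

The hypotheses hold for squared exponential kernels with positive parameters and a continuously differentiable $\mu_0$. This result supplements Theorem \ref{thm:main} and is not used in its proof.

\section{Identifiability}

Theorem 4.2 of \cite{GB} identifies four parameters when the others are held fixed. Its proof analyzes, case by case, three exponential equations arising from three distinct distances between sites. The case analysis disappears if the means are used before the covariances.

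\begin{theorem}\label{thm:ident}
Fix $c_g$ and the laws of $f$, $\eta$ and $X(\cdot,0)$. Suppose that $\beta_{1f}\ne0$, that $\mu_0(\s_1)\ne\mu_0(\s_2)$, and that $c_\epsilon(\s,\s^*)=\sigma_\epsilon^2e^{-\lambda_\epsilon|\s-\s^*|^2}$ with $\sigma_\epsilon^2>0$. Then the mean and covariance matrix of $(Y(\s_1,1),Y(\s_2,1))$ determine $(\beta_{0g},\beta_{1g},\sigma_\epsilon^2,\lambda_\epsilon)$.
\end{theorem}

This contains the result of \cite{GB}. Two sites suffice, the condition $\lambda_0\ne\lambda_\epsilon$ imposed there on the decay rates of $c_0$ and $c_\epsilon$ is unnecessary, and the other four kernels need not be squared exponential.

\section{Discussion and Concluding Remarks}

The proof of the covariance theorem consists of one inequality and one scalar recursion. It inverts no matrix and takes no supremum of a random function. Apart from measurability and independence from the other inputs, all it asks of $F$ and $G$ is that each of their values be standard normal. It therefore applies unchanged to nonstationary correlation functions, and to time-dependent $F(x,t)$ and $G(x,t)$ of the kind used in \cite{Ghosh}. It would be of interest to extend Theorem \ref{thm:nonstat} to nondifferentiable kernels such as the exponential one.

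\section*{Appendix}

We write $\|U\|=(EU^2)^{1/2}$ and $a_+=\max(a,0)$. When a site $\s$ is fixed, $X_t$ stands for $X(\s,t)$, and similarly for the other fields.

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Given $g$, the states form a Markov chain with joint density
\[
\phi(\x_0;\boldsymbol\mu_0,\Sig_0)\,\phi\big(\x_{1:T};\,g(\x_{0:T-1}),\,\mathbf I_T\otimes\Sig_\eta\big),
\]
where $g$ acts coordinatewise. By Tonelli's theorem, $p$ is the expectation of this expression at fixed $\x_{0:T}$. The vector $g(\x_{0:T-1})$ is then normal, with mean $\beta_{0g}\mathbf 1+\beta_{1g}\x_{0:T-1}$ and covariance $\mathbf K_g(\x_{0:T-1})$. Convolving the two normal laws gives the formula in (a).

If $nT=1$ or $c_g$ is constant, then $\mathbf K_g$ is a constant matrix, so $\log p$ is quadratic and the law is Gaussian. Suppose instead that $c_g$ is not constant. Since $c_g$ is continuous, $c_g^2$ is not constant either. If $n\ge2$, then
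\[
\Cov\big(X(\s_1,1),X(\s_2,1)\mid\mathbf X_0\big)=c_g\big(X(\s_1,0),X(\s_2,0)\big)+c_\eta(\s_1,\s_2).
\]
If $n=1$ and $T\ge2$, the density for horizon $2$ gives
\[
\Var(X_2\mid X_0,X_1)=a-c_g(X_0,X_1)^2/a,\qquad a=\sigma_g^2+\sigma_\eta^2 .
\]
Each right side is a nonconstant continuous function of variables with an everywhere positive density. The conditional covariances of a Gaussian vector are almost surely constant, so the law is not Gaussian.

For (b), note that $(f,\epsilon)$ is independent of the states. Given the states, $\mathbf Y_{1:T}$ is thus normal with the displayed mean and covariance. When $\sigma_f=\sigma_g=0$, it is an affine function of jointly Gaussian variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a site. We first bound $G$ at the current state, with $\kappa=1+2/\sigma_\eta$.

\begin{lemma}
For every $t\ge0$ and $m\in\mathbb R$, we have $E\,G(X_t)^2\le E|X_t-m|+\kappa$.
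\end{lemma}

\begin{proof}[Proof of the Lemma]
For $t=0$ the left side is $1$, by independence. Let $t\ge1$. Given $G$ and $X_{t-1}$, the variable $X_t$ is normal with variance $\sigma_\eta^2$, so its density is at most $\rho=1/(\sigma_\eta\sqrt{2\pi})$. Each $G(x)$ has the law of $Z\sim N(0,1)$, and $\int(a-|x-m|)_+\,dx=a^2$ for $a\ge0$. By Tonelli's theorem,
\begin{align*}
E\big(G(X_t)^2-|X_t-m|\big)_+
&\le\rho\int E\big(G(x)^2-|x-m|\big)_+\,dx\\
&=\rho\,E\int\big(Z^2-|x-m|\big)_+\,dx=\rho\,EZ^4=3\rho\le\kappa .
\end{align*}
Adding $E|X_t-m|$ gives the claim.
\end{proof}

Let $d_t=\|X_t-X_t^\circ\|$, so that $d_0=0$, and let $v_t$ be the standard deviation of the normal variable $X_t^\circ$. With $m=EX_t^\circ$ we have $E|X_t-m|\le d_t+v_t$. Since $\kappa\ge1$, the Lemma yields
\[
\|G(X_t)\|\le(d_t+v_t+\kappa)^{1/2}\le d_t+v_t+\kappa .
\]
Also $\|F(X_t)\|=1$, because $F$ is independent of $X_t$. The noises cancel when we subtract the linear model from the full one:
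\[
X_{t+1}-X_{t+1}^\circ=\beta_{1g}(X_t-X_t^\circ)+\sigma_gG(X_t),\qquad
Y_t-Y_t^\circ=\beta_{1f}(X_t-X_t^\circ)+\sigma_fF(X_t).
\]
Taking norms,
\begin{equation}\label{eq:rec}
d_{t+1}\le(|\beta_{1g}|+\sigma_g)\,d_t+\sigma_g(v_t+\kappa),\qquad
\|Y_t-Y_t^\circ\|\le|\beta_{1f}|\,d_t+\sigma_f .
\end{equation}
By induction every $d_t$ is finite. As $Y_t^\circ$ is normal, this proves (a).

Under the hypotheses of (b), we have $v_t^2=\beta_{1g}^{2t}\sigma_0^2+\sigma_\eta^2\sum_{k=0}^{t-1}\beta_{1g}^{2k}\le v^2$ and $|\beta_{1g}|+\sigma_g\le(1+|\beta_{1g}|)/2$. Summing a geometric series in \eqref{eq:rec} gives $d_t\le2\sigma_g(v+\kappa)/(1-|\beta_{1g}|)$. At every site and time, therefore, $Y=Y^\circ+R$ with $\Var Y^\circ\le w^2$ and $\|R\|\le r$. Expanding the covariance and applying the Cauchy--Schwarz inequality to the three terms that contain $R$, we get $|c_y-c_y^\circ|\le2wr+r^2$.
\end{proof}

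\begin{remark}
If $\sigma_\eta=0$, the Lemma holds with another constant, and hence so does the theorem. Let $M_k$ be the maximum of $G^2$ on $[m+k,m+k+1]$, for $k\in\mathbb Z$. By stationarity its law does not depend on $k$ or $m$. Fernique's theorem \cite{Fernique} states that the maximum modulus $S$ of a centered Gaussian process with continuous paths on a compact interval satisfies $Ee^{\alpha S^2}<\infty$ for some $\alpha>0$. Thus $EM_0^2<\infty$. For every $x$,
\[
G(x)^2-|x-m|\le\sum_{k\in\mathbb Z}(M_k+1-|k|)_+ .
\]
The right side has expectation $E\sum_k(M_0+1-|k|)_+\le2E(M_0+1)^2$. This last number depends only on the correlation function of $G$ and serves as $\kappa$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:nonstat}]
We show that either property would limit the spatial derivative of $Y$ to exponential growth in $t$, and then that it grows faster. Derivatives of compositions of \emph{independent} Gaussian processes were studied through the chain rule in \cite{Duvenaud}.

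Fix a site, and let a dot denote the derivative along the first spatial coordinate. Almost sure limits of jointly Gaussian variables are also $L^2$ limits, so the inputs are continuously differentiable in $L^2$. Differentiating a constant variance shows that $\dot\eta_1$ is independent of $\eta_1$, and $g'(0)$ of $g(0)$. The hypotheses imply that $\|f'(0)\|$, $\Var g'(0)$ and $\|\dot\eta_1\|$ are positive.

Suppose that $c_y$ is stationary or separable. Since $\Var Y_1=\beta_{1f}^2\Var X_1+\sigma_f^2+\sigma_\epsilon^2>0$, the spatial covariance function at time $t$ is $a_t$ times that at time $1$, where $a_t=\Var Y_t/\Var Y_1$. By \eqref{eq:rec}, $a_t$ grows at most exponentially. The difference quotients $Q_t(h)=(Y(\s+h\mathbf e_1,t)-Y(\s,t))/h$ satisfy $\Var Q_t(h)=a_t\Var Q_1(h)$.

Now $\|f(x)-f(x')\|\le\|f'(0)\|\,|x-x'|$, and likewise for $g$. At time $1$ both functions are independent of their arguments, so $\|Q_1(h)\|$ stays bounded as $h\to0$. Fatou's lemma, applied to the squared difference of two independent copies of $Q_t(h)$, gives $\Var\dot Y_t\le Ca_t$ with $C$ independent of $t$.

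By the chain rule, $\dot Y_{t+1}$ is affine in $\dot\eta_1$, with slope $f'(X_{t+1})\prod_{k=1}^tg'(X_k)$. The slope and intercept are jointly independent of $\dot\eta_1$, and $f$ is independent of $(g,X)$. Hence
\[
\Var\dot Y_{t+1}\ge\|\dot\eta_1\|^2\,\|f'(0)\|^2\,\Pi_t,\qquad \Pi_t=E\prod_{k=1}^tg'(X_k)^2 ,
\]
and $\Pi_t$ grows at most exponentially.

To contradict this, write $g=Wu+\tilde g$, where $W=g'(0)$ and $u(x)=\Cov(g(x),W)/\Var W$. The process $\tilde g$ is independent of $W$. Both $u$ and $\tilde g$ are continuously differentiable, with $u(0)=0$, $u'(0)=1$, $\tilde g(0)=g(0)$ and $\tilde g'(0)=0$. For all sufficiently large $L\ge4$, we therefore have $|u'-1|\le1/4$ on $I=[0,1/L]$, and the event
\[
A=\Big\{2L\le W\le3L,\ \ |\tilde g(0)|\le1,\ \ \max_I|\tilde g'|\le1\Big\}
\]
has positive probability. On $A$ we have $L\le g'\le4L$ and $|g|\le5$ throughout $I$. Let $q>0$ be the minimum of the $N(0,\sigma_\eta^2)$ density on $[-6,6]$. Given such a $g$, the chain moves from any point of $I$ into $I$ with probability at least $q/L$. Thus
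\[
\Pi_t\ge P\big(A\cap\{X_1\in I\}\big)\,L^{2t}(q/L)^{t-1}.
\]
The probability is positive because $\eta_1$ has a positive density. So $\liminf_t\Pi_t^{1/t}\ge qL$ for arbitrarily large $L$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
At time $1$ both $f$ and $g$ are independent of their arguments, so
\[
EY(\s_i,1)=\beta_{0f}+\beta_{1f}\big(\beta_{0g}+\beta_{1g}\mu_0(\s_i)\big),\qquad i=1,2.
\]
These two linear equations determine $\beta_{0g}$ and $\beta_{1g}$. The law of $(f(X(\s_1,1)),f(X(\s_2,1)))$ is now known. Subtracting its covariance matrix from that of the observations leaves the covariance matrix of $(\epsilon(\s_1,1),\epsilon(\s_2,1))$. Its diagonal gives $\sigma_\epsilon^2$, and its off-diagonal entry then gives $\lambda_\epsilon$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} T.~Beckers and S.~Hirche. Prediction with approximated Gaussian process dynamical models. arXiv:2006.14551, 2020.

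\bibitem{Duvenaud} D.~Duvenaud, O.~Rippel, R.~P.~Adams and Z.~Ghahramani. Avoiding pathologies in very deep networks. \emph{Proceedings of AISTATS}, 2014.

\bibitem{Fernique} X.~Fernique. Int\'egrabilit\'e des vecteurs gaussiens. \emph{C. R. Acad. Sci. Paris S\'er. A}, 270:1698--1699, 1970.

\bibitem{Frigola} R.~Frigola, F.~Lindsten, T.~B.~Sch\"on and C.~E.~Rasmussen. Bayesian inference and learning in Gaussian process state-space models with particle MCMC. \emph{Advances in Neural Information Processing Systems} 26, 2013. arXiv:1306.2861.

\bibitem{Ghosh} A.~Ghosh, S.~Mukhopadhyay, S.~Roy and S.~Bhattacharya. Bayesian inference in nonparametric dynamic state-space models. \emph{Statistical Methodology}, 2014. arXiv:1108.3262.

\bibitem{GB} S.~Guha and S.~Bhattacharya. Gaussian random functional dynamic spatio-temporal modeling of discrete-time spatial time series data. arXiv:1405.6531, 2014.

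\bibitem{Review} S.~Guha and S.~Bhattacharya. Bayesian modeling of discrete-time point-referenced spatio-temporal data. \emph{Journal of the Indian Institute of Science}, 2022.

\bibitem{JHW} J.~Jiao, Y.~Han and T.~Weissman. Dependence measures bounding the exploration bias for general measurements. arXiv:1612.05845, 2016.

\bibitem{LR} T.~L.~Lai and H.~Robbins. Maximally dependent random variables. \emph{Proc. Natl. Acad. Sci. USA}, 73:286--288, 1976.

\bibitem{RZ} D.~Russo and J.~Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

\bibitem{WFH} J.~M.~Wang, D.~J.~Fleet and A.~Hertzmann. Gaussian process dynamical models. \emph{Advances in Neural Information Processing Systems} 18, 2005.

\end{thebibliography}

\end{document}
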